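\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\bf What a pre-test on the slope is worth\\
-- sharp rates under heterogeneous symmetric unimodal errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much a suspected slope can add to a test of the
intercept when the size is controlled at every slope. The regression has $k$
fixed design points with $n$ observations at each. The errors are independent,
symmetric and unimodal, with unspecified and possibly different distributions.
Power is required when at least $g$ unidentified observations at each design
point are precise. For all large $n$ and all $1\le g\le n$, the smallest
detectable intercept is found up to constant factors for the unrestricted test
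(UT), the restricted test (RT) and the best pre-test test (PTT). For fixed $g$,
the PTT at the suspected slope improves on every UT by at least a power of $n$,
and it keeps the optimal UT rate at all other slopes. It reaches the RT rate
when $g=1$ and for no other fixed $g$. Its gain over the UT tends to infinity
exactly when $g=o(\log n)$ if $k\ge3$, and when $g=o(\sqrt{\log n})$ if $k=2$.
The lower bounds hold for normal errors.
\end{abstract}

\section{Introduction}

A value of a nuisance parameter is often suspected before the data are seen,
and the classical way of using it is through a pre-test (see Saleh, 2006).
Saleh and Sen (1982) studied rank tests of a regression intercept that follow a
pre-test on the slope. Yunus and Khan (2007) did the same for the score-type
M-tests of Sen (1982). They found that the pre-test can raise the power, and
also that it can push the size above its nominal value. This leaves the question
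of how much can be gained when the size is controlled at every slope.

The known answers are mostly negative. With normal errors of known variances,
the usual one-sided test is uniformly most powerful, and such a test leaves no
room for outside information (Kopp-Schneider et al., 2020). Leeb and P\"otscher
(2012) discuss the difficulty of correcting the size after a pre-test. Gains
have been obtained under additional structure, such as a known sign of the
nuisance parameter (Elliott et al., 2015, Cox, 2024), a bound on the bias (Lin
et al., 2026), or many parallel problems (Ling et al., 2026). All of these
concern normal or asymptotically normal statistics.

The model of Yunus and Khan allows each error to have its own unspecified
symmetric distribution, although their power functions are derived for a common
one. Unequal distributions have since been studied in estimation. Suppose that
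$g$ out of $n$ normal observations with a common mean have standard deviation at
most one. For small $g$, Chierichetti et al.\ (2014) estimated the mean with
error $n^{(1+1/(g-1))/2}$, up to logarithmic factors. For $g$ at least of order
$\log n$, Liang and Yuan (2020) proved lower bounds $(n/g^4)^{1/2}$ and
$(n/g^4)^{1/6}$ in ranges on either side of $g=n^{1/4}$. Compton and Valiant
(2024) attained these up to powers of $\log n$. Symmetric unimodal errors are
treated by Devroye et al.\ (2023) and by Pensia et al.\ (2022), who also consider
regression. To our knowledge, the value of a pre-test has not been examined in
this setting.

Consider the replicated simple regression model
\begin{equation}
X_{li}=\theta+\beta c_l+e_{li},\qquad l=1,\ldots,k,\quad i=1,\ldots,n,
\label{model}
\end{equation}
where $k\ge2$ and the distinct levels $c_1,\ldots,c_k$ are fixed. The errors are
independent, symmetric and unimodal. The hypothesis is $H_0:\theta=0$, and the
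slope is suspected to be zero. There are three problems.
\begin{itemize}
\item {\em The unrestricted test (UT):} size and power are both required at
every slope.
\item {\em The restricted test (RT):} size and power are both required only at
$\beta=0$.
\item {\em The pre-test test (PTT):} size is required at every slope, and power
at $\beta=0$. Every pre-test scheme with correct size competes in this problem.
\end{itemize}

Our objective is to find the smallest detectable intercept in each problem when
at least $g$ errors at each level have mean absolute value at most $\sigma$.
Theorem~\ref{main} gives it up to constants for every $g$ and all large $n$.
For example, with two levels and $g=2$ the orders are
\[
\sigma n^{2/3}\ \ \mbox{(RT)},\qquad \sigma n^{3/4}\ \ \mbox{(PTT)},\qquad
\sigma n\ \ \mbox{(UT)},
\]
and one test attains the last two together. Thus a suspected slope can improve
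the rate of a test without any distortion of its size. The lower bounds show
how far this improvement goes.

Section 2 states the theorem and collects preliminary facts. The tests are
defined in Section 3, and their size and power are obtained in Sections 4 and 5.
Section 6 contains the lower bounds. The three problems are compared in
Section 7, which includes an example, and Section 8 concludes.

\section{The detection radii}

Let $\mathcal F$ be the class of laws under which the errors are independent and
each $e_{li}$ has an even density that is nonincreasing on $(0,\infty)$. Call an
observation {\em precise} if $E|e_{li}|\le\sigma$. Let
$\mathcal F(g,\sigma)\subset\mathcal F$ consist of the laws with at least $g$
precise observations at each level. It is not known which observations these are.

Fix $0<\alpha<1/2$. For sets of slopes $\mathcal B_0$ and $\mathcal B_1$, let
$\Delta(\mathcal B_0,\mathcal B_1)$ be the infimum of all $\Delta>0$ for which
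some test $\phi$, possibly randomized, satisfies
\begin{align*}
E\phi&\le\alpha &&\mbox{for }\theta=0,\ \beta\in\mathcal B_0
\mbox{ and all error laws in }\mathcal F,\\
E\phi&\ge1-\alpha &&\mbox{for }\theta\ge\Delta,\ \beta\in\mathcal B_1
\mbox{ and all error laws in }\mathcal F(g,\sigma).
\end{align*}
The infimum of the empty set is $\infty$. The three radii are
\[
\Delta^{RT}=\Delta(\{0\},\{0\})\ \le\ \Delta^{PTT}=\Delta(\mathbb R,\{0\})\ \le\
\Delta^{UT}=\Delta(\mathbb R,\mathbb R).
\]
Put $N=\sqrt n$ and $R=N/g^2$, and define
\begin{equation}
\Gamma(a)=\begin{cases} gR\{(2R)^a-1\} & \mbox{if }R\ge1,\\
R^{1/3} & \mbox{if }R<1,\end{cases}
\end{equation}
\begin{equation}
a^{RT}=\frac1{kg-1},\qquad a^{PTT}=\frac1{(k-1)g},\qquad
a^{UT}=\min\left\{\frac1{g-1},\ \frac2{(k-1)g-1}\right\}.
\end{equation}
Here $1/0=2/0=\Gamma(\infty)=\infty$. The only infinite exponent is $a^{UT}$
for $k=2$, $g=1$. Every other exponent satisfies
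\begin{equation}
1/(kg)\le a\le 4/g. \label{arange}
\end{equation}

\begin{theorem}\label{main}
In model \eqref{model} there are $C$ and $n_0$, depending only on $\alpha$ and
$c_1,\ldots,c_k$, such that for $n\ge n_0$, $1\le g\le n$ and $\sigma>0$,
\[
C^{-1}\sigma\,\Gamma(a^\star)\le\Delta^\star\le C\sigma\,\Gamma(a^\star),
\qquad \star\in\{UT,RT,PTT\}.
\]
The lower bounds remain true if all errors are restricted to be normal. One
test, not depending on $\sigma$, attains the upper bounds for the PTT and the UT
simultaneously.
\end{theorem}

From now on, constants depend only on $\alpha$ and the design, $C$ may change
from line to line, and $n$ is large. Write $\mu_l=\theta+\beta c_l$. For an
interval $A$, let $\nu_l(A)$ be the number of observations of level $l$ in $A$,
and call $\Lambda_l(A)=E\nu_l(A)$ the {\em mass} of $A$. The density $h_l$ of
$\Lambda_l$ is symmetric and unimodal about $\mu_l$. Let $L_l(x)$ be the mass
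between $\mu_l$ and $x$. It is a concave function of $|x-\mu_l|$, and
\begin{equation}
h_l(y)\le \frac{L_l(x)}{|x-\mu_l|}\qquad\mbox{whenever }|y-\mu_l|\ge|x-\mu_l|>0.
\label{dens}
\end{equation}

With $K=(12k/\alpha)^{1/2}$, define the intervals
\[
I_l=\{x:|\nu_l((-\infty,x])-n/2|\le KN\},\qquad J_l=\{x:L_l(x)\le2KN\}.
\]
The first is observable. The second is nonrandom and has mass $4KN$. An
observation $X_{li}$ is {\em central} if it lies in $I_l$.

\begin{lemma}\label{central}
There is an event $E_1$ of probability at least $1-\alpha/4$ on which, for every
$l$, we have $\mu_l\in I_l\subset J_l$ and the $\lfloor KN/2\rfloor$ observations
of level $l$ nearest to $\mu_l$ are central.
\end{lemma}

\begin{proof}
Let $E_1$ be the event that $\nu_l((-\infty,x])$ is within $KN/2$ of its mean
when $x$ is $\mu_l$ or an end of $J_l$, for every $l$. Each count has variance at
most $n/4$, so Chebyshev's inequality gives $P(E_1^c)\le3k/K^2=\alpha/4$. The
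three means are $n/2$ and $n/2\pm2KN$, which gives the inclusions. The ranks of
the $j$ observations nearest to $\mu_l$ are within $j$ of
$\nu_l((-\infty,\mu_l])$, which gives the last assertion.
\end{proof}

\section{The UT, RT and PTT}

Each $b\in\mathbb R$ defines a {\em null line}, with heights $m_l=bc_l$. The
tests are built from three rules for refuting a null line. The alignment rule
extends the search for close points near the median due to Chierichetti et al.\
(2014). The balance rule uses the idea of Compton and Valiant (2024), with a
scale-dependent threshold of the kind used by D\"umbgen and Walther (2008). The
constants $\varepsilon$ and $\kappa$ below depend only on $k$ and $\alpha$, and
are fixed in Section 4.

\subsection{The sign and alignment rules}

The {\em sign rule} refutes the null line if $m_l\notin I_l$ for some $l$.

For the second rule, choose $r=1$ or $r=2$ central observations as {\em anchors}.
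If $r=1$, draw the horizontal line through the anchor. If $r=2$, the anchors must
be at different levels, and we draw the line through both. Let $x_l$ be the
height of this line at $c_l$. The {\em discrepancy} of $X_{li}$ is
\[
\left|\log\frac{X_{li}-m_l}{x_l-m_l}\right|,
\]
taken to be $\infty$ unless the ratio is defined and positive. An
{\em alignment} consists of the anchors and $D\ge1$ further central observations
whose discrepancies have sum at most
\begin{equation}
t_{r,D}=\varepsilon D^2N^{-1-r/D}. \label{thr}
\end{equation}
An alignment refutes the null line. It is called {\em oblique} if $r=2$ and
{\em horizontal} if $r=1$. A horizontal alignment is {\em local} if all its
observations belong to one level.

\subsection{The balance rule}

Put $\rho=R\log(2R)$ if $R\ge1$ and $\rho=R^{1/3}$ if $R<1$. For a large constant
$H\ge1$, let
\[
\lambda=N/(H\rho),\qquad \xi=\kappa\{\lambda\log(2+N/\lambda)\}^{1/2},\qquad
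C_0=8\kappa\sqrt H.
\]
The {\em balance rule} is used only when $g>C_0\log n$. Consider an interval $A$
lying on one side of $m_l$, whose end nearer to $m_l$ belongs to $I_l$. Let $A'$
be its mirror image about $m_l$. The null line is refuted if, for some $l$ and
some such $A$,
\begin{equation}
\nu_l(A')\le\lambda\quad\mbox{and}\quad \nu_l(A)>\nu_l(A')+2\xi. \label{bal}
\end{equation}

We choose $H$ so that, whenever this rule is used,
\begin{equation}
\xi\le g\min(\rho,1)/80\qquad\mbox{and}\qquad \xi\le\lambda/8. \label{tune}
\end{equation}
To see that this is possible, note that
\[
\frac{\xi^2}{g^2}=\frac{\kappa^2\log(2+H\rho)}{H\log(2R)}\quad(R\ge1),\qquad
\frac{\xi^2}{g^2\rho^2}\le\frac{\kappa^2\log(2+H)}{H}\quad(R<1).
\]
Since $\log2\le\rho\le(2R)^2$ for $R\ge1$, both expressions tend to zero
uniformly in $R$ as $H\to\infty$, and the first inequality follows. For
$g>C_0\log n$ and large $n$,
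\[
\lambda\ge H^{-1}\min\{g^2/\log(2N),\,N\}\ge64\kappa^2\log n
\ge64\kappa^2\log(2+N/\lambda),
\]
which is the second inequality.

\subsection{The three tests}

The test $\phi^{UT}$ rejects $H_0$ if every null line is refuted by the sign
rule, the balance rule, a local alignment or an oblique alignment. It is
unchanged when a multiple of $c_l$ is added to the data.

The test $\phi^{PTT}$ has two stages. The preliminary stage looks for evidence of
a zero slope, and discards every null line that is refuted by a horizontal
alignment. The second stage applies the rules of the UT to the remaining null
lines. The hypothesis is rejected if none survives.

The test $\phi^{RT}$ rejects $H_0$ if the null line $b=0$ is refuted by any of
the rules.

Thus $\phi^{UT}\le\phi^{PTT}\le\phi^{RT}$. The rejection regions are
semialgebraic, hence measurable. All three tests are scale invariant, and for
$g\le C_0\log n$ they do not depend on $g$.

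\section{Size of the tests}

\begin{lemma}\label{align}
Let $\theta=0$ and $m_l=\mu_l$ for all $l$. If $\varepsilon$ is small enough,
the probability that $E_1$ occurs and an alignment exists is at most $\alpha/4$.
\end{lemma}

\begin{proof}
On $E_1$ every central observation of level $l$ lies in $J_l$. It therefore
suffices to count alignments with centrality replaced by membership of $J_l$.

Fix the indices of the anchors and condition on their values. The other
observations remain independent, with unchanged laws. At level $l$, a finite
discrepancy $u$ arises only at the points
$y=\mu_l+(x_l-\mu_l)\exp(\pm u)$, where $|dy/du|=|y-\mu_l|$. By \eqref{dens},
$h_l(y)|y-\mu_l|\le2KN$ for $y\in J_l$. Hence the subprobability densities of the
discrepancies, summed over all the other observations, are at most $4kKN$.

The simplex $\{u\in[0,\infty)^D:\sum u_j\le t\}$ has volume $t^D/D!$. So the
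expected number of unordered $D$-sets that complete an alignment is at most
\[
\frac{(4kKN\,t_{r,D})^D}{(D!)^2}\le N^{-r}(30kK\varepsilon)^D,
\]
where we used $D!\ge D^D\exp(-D)$. The expected number of choices of $r$ anchors
is at most $(4kKN)^r$. The required probability is thus at most
$2(4kK)^2\sum_{D\ge1}(30kK\varepsilon)^D$, which tends to zero with $\varepsilon$.
\end{proof}

\begin{lemma}\label{counts}
Let $J_l^+=\{x:L_l(x)\le4KN+2\lambda\}$. Let $E_2$ be the event that
$|\nu_l(A)-\Lambda_l(A)|\le\xi$ for every $l$ and every interval $A\subset J_l^+$
of mass at most $2\lambda$. There is $\kappa\ge1$, depending only on $k$ and
$\alpha$, such that $P(E_2)\ge1-\alpha/4$ whenever $\xi\le\lambda/8$.
\end{lemma}

\begin{proof}
Cut $J_l^+$ into consecutive blocks of mass $2\lambda$, the last possibly
smaller. There are at most $4KN/\lambda+3\le4K(2+N/\lambda)$ blocks. For one
block, let $M$ be its number of observations and $Z$ the supremum of
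$|\nu_l-\Lambda_l|$ over its initial segments. Let $S_j$ be an independent simple
symmetric random walk. Symmetrization and L\'evy's inequality give, for
$0<t\le1/2$,
\[
E\exp(tZ)\le E\exp\Big(2t\max_{j\le M}|S_j|\Big)\le4E(\cosh2t)^M
\le4\exp(6\lambda t^2).
\]
The last step uses that $M$ is a sum of independent indicators with
$EM\le2\lambda$, and that $\cosh2t-1\le3t^2$. Taking $t=\xi/(48\lambda)$ yields
\[
P(Z>\xi/4)\le4\exp\{-\xi^2/(384\lambda)\}=4(2+N/\lambda)^{-\kappa^2/384}.
\]
Apart from a fixed set of mass zero, an interval of mass at most $2\lambda$ meets
at most two blocks. Its deviation is therefore at most four times the largest $Z$.
For $\kappa^2\ge384$ we obtain $P(E_2^c)\le16kK\,2^{1-\kappa^2/384}$, and we take
$\kappa$ large.
\end{proof}

Now let $\theta=0$ and consider the true null line, $m_l=\mu_l$. On $E_1$ the sign
rule does not refute it.

Suppose that the balance rule is in use, that $E_1\cap E_2$ occurs and that
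\eqref{bal} holds. By symmetry, $A$ and $A'$ have the same mass and both begin in
$J_l$. If this mass exceeded $2\lambda$, the initial part of $A'$ of mass
$2\lambda$ would lie in $J_l^+$. It would contain at least
$2\lambda-\xi>\lambda$ observations, contrary to \eqref{bal}. So both intervals
have mass at most $2\lambda$ and lie in $J_l^+$. Their counts then differ by at
most $2\xi$, again contrary to \eqref{bal}.

By Lemmas \ref{central}--\ref{counts}, the true line is refuted with probability
at most $3\alpha/4$. Hence, throughout $\mathcal F$, the tests $\phi^{UT}$ and
$\phi^{PTT}$ have size at most $\alpha$ at every slope, and $\phi^{RT}$ has size
at most $\alpha$ at $\beta=0$.

\section{Power of the tests}

By scale invariance, take $\sigma=1$. Let the error law belong to
$\mathcal F(g,1)$. Let $a$ be the exponent of the problem considered, assumed
finite, and let $\theta\ge C_*\Gamma(a)$ for a large constant $C_*$.

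For any null line and any $l\ne j$,
\[
\theta(c_j-c_l)=c_j(\mu_l-m_l)-c_l(\mu_j-m_j).
\]
Put $\omega=\min_{l\ne j}|c_j-c_l|/(|c_j|+|c_l|)\in(0,1]$, and call level $l$
{\em far} if $|\mu_l-m_l|\ge\omega\theta$. The identity shows that at most one
level is not far. Call that level the {\em pivot}, choosing it arbitrarily if all
levels are far. For the RT, where $\beta=b=0$, all levels are far.

\subsection{Few precise observations}

Let $g\le C_0\log n$. By \eqref{arange}, $g^{2a}$ is bounded and $a\log(2R)$ is
bounded away from zero. Hence
\begin{equation}
\Gamma(a)\ge C^{-1}N^{1+a}/g. \label{gam}
\end{equation}

At each level, {\em select} the $g$ observations nearest to $\mu_l$. On $E_1$ they
are central. Their total distance from $\mu_l$ is at most that of $g$ precise
observations. By Markov's inequality, this total is at most $4kg/\alpha$ at every
level, on an event $E_3$ of probability at least $1-\alpha/4$. In particular, the
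nearest observation is then within $4k/\alpha$ of $\mu_l$.

Work on $E_1\cap E_3$ and fix a null line. As the anchor at a level, always take
the observation nearest to $\mu_l$. Use the following configurations, in which
the further observations are all the selected ones, other than anchors, at the
levels shown.
\begin{center}
\begin{tabular}{|l|l|l|c|c|}\hline
Test & Anchors at & Further observations at & $r$ & $D$\\ \hline
RT & any level & all levels & 1 & $kg-1$\\
PTT & the pivot & all levels but the pivot & 1 & $(k-1)g$\\
UT, local & a far level & that level & 1 & $g-1$\\
UT, oblique & the pivot and one other & all levels but the pivot & 2 & $(k-1)g-1$\\
\hline
\end{tabular}
\end{center}
For the UT, take the row with the smaller $r/D$. In every case $r/D=a$ and
$D\ge g/2$, and all further observations are at far levels.

At the levels used, $|x_l-\mu_l|\le C$. In the first two rows this holds because
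$\beta=0$. In the third it is immediate, and in the fourth it follows because an
affine function is determined by its values at two of the fixed levels.

By \eqref{gam}, $\theta/g\to\infty$. For a further observation, $X_{li}-m_l$ and
$x_l-m_l$ therefore have the same sign, and both have modulus at least
$\omega\theta/2$. Its discrepancy is at most $2|X_{li}-x_l|/(\omega\theta)$, so
the discrepancies have sum at most $Cg/\theta$. On the other hand,
\[
t_{r,D}\ge\varepsilon g^2N^{-1-a}/4 .
\]
By \eqref{gam}, the configuration is an alignment when $C_*$ is large. The event
$E_1\cap E_3$ does not depend on the null line. Thus all the required null lines
are refuted on it, and the power is at least $1-\alpha/2$.

\subsection{Many precise observations}

Let $g>C_0\log n$. We show that $\phi^{UT}=1$ on $E_1\cap E_2$, which suffices for
all three tests. Fix a null line not refuted by the sign rule, and a far level
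$l$. Then $m_l\in I_l\subset J_l$. Choose the origin and direction of the axis so
that $m_l=0$ and $\mu_l=d>0$. By \eqref{arange}, $\Gamma(a)\ge\rho/k$, so
$d\ge32KH\rho$ when $C_*$ is large. Take
\[
A=[\max(d-4,0),\,d+4],\qquad A'=-A.
\]
The interval $A'$ has length at most 8 and is at distance at least $d$ from
$\mu_l$. By \eqref{dens} with $x=m_l$,
\begin{equation}
\Lambda_l(A')\le16KN/d\le\lambda/2. \label{small}
\end{equation}

By symmetry and unimodality, $P(X_{li}\in A)-P(X_{li}\in A')\ge0$ for every $i$.
We claim that this difference is at least $\min(d,1)/16$ for a precise
observation. If $d\ge4$, it is at least $3/4-1/8$ by Markov's inequality. If
$d<4$, let $f$ be the error density and $G(x)=\int_0^xf$. The difference is
\[
2G(d)-\{G(4+2d)-G(4)\}.
\]
Concavity and $G(4)\ge3/8$ give $2G(d)\ge3d/16$. Also
$1\ge E|e_{li}|\ge16f(4)$, so the term in braces is at most $d/8$. This proves
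the claim, and \eqref{tune} gives
\begin{equation}
\Lambda_l(A)\ge\Lambda_l(A')+5\xi. \label{gap}
\end{equation}

The near end of $A'$ is within $2d$ of $\mu_l$. By concavity, $L_l\le4KN$ there,
so $A'\subset J_l^+$ by \eqref{small}. Hence
$\nu_l(A')\le\Lambda_l(A')+\xi\le\lambda$.

The near end of $A$ lies between $m_l$ and $\mu_l$, and so belongs to $I_l$. By
\eqref{gap}, $A$ has an initial part of mass $\Lambda_l(A')+5\xi\le2\lambda$,
and this part lies in $J_l^+$. Therefore
\[
\nu_l(A)\ge\Lambda_l(A')+4\xi\ge\nu_l(A')+3\xi,
\]
and the balance rule refutes the null line.

The upper bounds of Theorem~\ref{main} are proved. Since
$\phi^{PTT}\ge\phi^{UT}$, the test $\phi^{PTT}$ also attains the UT bound at every
slope.

\section{Lower bounds for all tests}

Again take $\sigma=1$, and put $\delta=1-2\alpha$. A radius is at least $\Delta$ if
some null law is at total variation distance less than $\delta$ from a mixture of
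alternatives with $\theta\ge\Delta$. All errors in this section are normal,
conditionally on the mixing variables. We write $\varphi$ for the standard normal
density and $\varphi_\tau(x)=\varphi(x/\tau)/\tau$.

\subsection{Hiding the precise observations}

We use the second moment method (see Ingster and Suslina, 2003). Let
$B=2\sqrt k/\delta$.

\begin{lemma}\label{hide}
Let $(m_l)$ be a null line and $(\mu_l)$ the heights of a random line, with
$|\mu_l-m_l|\le s_l$ and $s_l\ge1$. Let $(\mu_l')$ be an independent copy. Put
$w_l=2Bs_l/(gR)$, $W_l=(1+w_l)^g-1$ and
\begin{equation}
V=\sum_{\emptyset\ne S\subset\{1,\ldots,k\}}\ \prod_{l\in S}W_l\ \cdot\
E\exp\Big\{-\frac14\sum_{l\in S}(\mu_l-\mu_l')^2\Big\}. \label{V}
\end{equation}
If $V\le\delta^2$, then a law with means $(m_l)$ and independent normal errors is
at distance less than $\delta$ from a mixture of laws with means $(\mu_l)$ and
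normal errors in $\mathcal F(g,1)$.
\end{lemma}

\begin{proof}
Put $\tau_l=BNs_l$. Under $P$, let the observations of level $l$ be normal with
mean $m_l$ and variance $\tau_l^2$. Under $Q$, draw the line and, independently at
each level, a uniformly random set $G_l$ of $g$ indices. The observations have
mean $\mu_l$, with variance 1 on $G_l$ and $\tau_l^2$ elsewhere. Let $Q_0$ be
obtained from $Q$ by moving the means outside $G_l$ to $m_l$.

Given the line and the sets, the Kullback--Leibler divergence between $Q$ and
$Q_0$ is at most $k/(2B^2)$. By Pinsker's inequality and convexity, the distance
between $Q$ and $Q_0$ is at most $\delta/4$.

For $\tau\ge1$ and $|u|,|u'|\le\tau/2$, direct integration gives
\begin{align*}
\int\frac{\varphi(x-u)\varphi(x-u')}{\varphi_\tau(x)}\,dx
&=\frac{\tau}{\sqrt{2-\tau^{-2}}}
\exp\left\{\frac{(u+u')^2}{8\tau^2-4}-\frac{(u-u')^2}4\right\}\\
&\le2\tau\exp\{-(u-u')^2/4\}.
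\end{align*}
Write $z_l=\exp\{-(\mu_l-\mu_l')^2/4\}$, and let $G_l'$ be independent copies of
the sets. Then
\[
E_P(dQ_0/dP)^2\le E\prod_l(2\tau_lz_l)^{|G_l\cap G_l'|}.
\]
For $y\ge0$ and fixed $G_l$,
\[
Ey^{|G_l\cap G_l'|}\le\sum_{T\subset G_l}y^{|T|}P(T\subset G_l')\le(1+gy/n)^g .
\]
Now $2g\tau_l/n=w_l$, and $(1+w_lz_l)^g\le1+W_lz_l$ by convexity. It follows that
$E_P(dQ_0/dP)^2\le1+V$. The distance between $Q_0$ and $P$ is therefore at most
$\sqrt V/2\le\delta/2$.
\end{proof}

The expectation in \eqref{V} is at most $2\sqrt\pi\,p$ if some $\mu_l$ with
$l\in S$ has density bounded by $p$. It is at most $4\pi p$ if two of these
heights have joint density bounded by $p$.

\subsection{The three least favourable families}

Suppose that $R\ge R_0$, where $R_0\ge2$ is a constant to be chosen, and let
$\Delta\ge R$. Label the levels so that $c_1\ne0$. We use two kinds of level.

A {\em wide} level has $s_l=C_1\Delta$, where $C_1=2+3\max_l|c_l/c_1|$. Then $w_l$
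equals $w=2BC_1\Delta/(gR)$, and
\begin{equation}
W_l\le(1+w)^g,\qquad W_l\le gw(1+w)^{g-1}\le C(\Delta/R)(1+w)^{g-1}. \label{wide}
\end{equation}
A {\em narrow} level has $s_l=R$. Then $w_l=2B/g$ and $W_l\le\exp(2B)$.

\medskip\noindent{\em The RT.}
Take $m_l=0$, $\beta=0$ and $\theta$ uniform on $[\Delta,2\Delta]$. All levels are
wide, and each $\mu_l$ has density at most $1/\Delta$. In each term of \eqref{V},
use the second bound in \eqref{wide} for one level and the first for the others.
This gives
\begin{equation}
V\le CR^{-1}(1+w)^{kg-1}. \label{VRT}
\end{equation}

\noindent{\em The PTT.}
Take the null line $m_l=\Delta c_l/c_1$. Let $\beta=0$ and let $\theta$ be uniform
on $[\Delta,\Delta+R]$. Level 1 is narrow and the others are wide. Each $\mu_l$
has density at most $1/R$, so
\begin{equation}
V\le CR^{-1}(1+w)^{(k-1)g}. \label{VPTT}
\end{equation}

\noindent{\em The UT.}
Take $m_l=0$. Let $\theta$ and $\mu_1$ be independent and uniform on
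$[\Delta,2\Delta]$ and $[0,R]$ respectively, so that
\[
\mu_l=\theta(1-c_l/c_1)+\mu_1c_l/c_1 .
\]
Level 1 is narrow and the others are wide. The density of $\mu_1$ is at most
$1/R$, and that of any other $\mu_l$ is at most $C/\Delta$. Any two heights are an
invertible linear function of $(\theta,\mu_1)$, and so have joint density at most
$C/(R\Delta)$. Separate the terms with $|S|=1$ from those with $|S|\ge2$. In each
term containing a wide level, use the second bound in \eqref{wide} once. This gives
\begin{equation}
V\le CR^{-1}(1+w)^{g-1}+CR^{-2}(1+w)^{(k-1)g-1}. \label{VUT}
\end{equation}

If $k=2$ and $g=1$, then \eqref{VUT} gives $V\le C/N$ for every $\Delta\ge R$.
Hence $\Delta^{UT}=\infty$.

In every other case, let $a$ be the exponent of the problem. For a constant
$0<\eta\le1/4$, choose
\begin{equation}
\Delta=\frac{\eta\,gR(R^a-1)}{2BC_1},\qquad\mbox{so that}\quad w=\eta(R^a-1).
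\label{choice}
\end{equation}
Each term in \eqref{VRT}--\eqref{VUT} is a constant times $R^{-r}(1+w)^D$, with
$r\in\{1,2\}$ and $aD\le r$. If $D=0$, this quantity is at most $1/R$. For $D\ge1$
there are two cases.
\begin{itemize}
\item If $R^a\ge1/\eta$, then $1+w\le2\eta R^a$, and the quantity is at most
$2\eta$.
\item If $R^a<1/\eta$, put $y=R^{a/2}$. Then $w=\eta(y+1)(y-1)\le y-1$, and the
quantity is at most $R^{-1/2}$.
\end{itemize}
Thus $V\le C(\eta+R^{-1/2})$. Moreover, \eqref{arange} and \eqref{choice} give
$\Delta\ge\eta R\log R/(2kBC_1)$. Choosing first $\eta$ small and then $R_0$ large
ensures both $\Delta\ge R$ and $V\le\delta^2$. Finally, since $a\le4$ and $R\ge2$,
\[
(2R)^a-1=2^a(R^a-1)+2^a-1\le17(R^a-1).
\]
So $\Delta\ge C^{-1}\Gamma(a)$, and Lemma~\ref{hide} proves the lower bounds for
$R\ge R_0$.

\subsection{The remaining range}

Let $R<R_0$. Then $g>(N/R_0)^{1/2}$, and $\Gamma(a)\le CR^{1/3}$ by
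\eqref{arange}. It suffices to show that $\Delta^{RT}\ge C^{-1}R^{1/3}$. As in
Liang and Yuan (2020), we mix two variances.

If $g\le n/4$, put $p=2g/n$, $\tau=p^{-2/3}$ and $f=p\varphi+(1-p)\varphi_\tau$.
Since $\varphi_\tau\ge\varphi/\tau$, the Fisher information of $f$ satisfies
\[
I(f)\le2\int\frac{(p\varphi')^2}{(1-p)\varphi_\tau}
+2\int\frac{(\varphi_\tau')^2}{\varphi_\tau}\le4p^2\tau+\frac2{\tau^2}=6p^{4/3}.
\]
If $g>n/4$, put $f=\varphi$. In both cases $nI(f)\le CR^{-2/3}$.

Let all errors be independent with density $f$, and let $\beta=0$. We have
\[
\int\{f^{1/2}(x-\theta)-f^{1/2}(x)\}^2dx\le\theta^2I(f)/4 .
\]
The samples with intercepts $0$ and $\theta$ are therefore at total variation
distance at most $\theta\{knI(f)\}^{1/2}/2$. This is at most $\delta/2$ when
$\theta$ is a small constant multiple of $R^{1/3}$.

Both laws are mixtures of laws with normal errors. With probability at least
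$1-2k/g$, by Chebyshev's inequality, each level has at least $g$ errors of
variance one. A test with the required size and power would thus have rejection
probabilities differing by at least $\delta-2k/g>\delta/2$. This is impossible,
and the proof of Theorem~\ref{main} is complete.\hfill$\Box$

\section{Asymptotic comparison}

Write $\asymp$ for equality up to constant factors. For fixed $g$,
Theorem~\ref{main} reads
\begin{equation}
\Delta^\star\asymp\sigma n^{(1+a^\star)/2}. \label{fixed}
\end{equation}
For general $g$, let $a\ge a'$ be two of the finite exponents. If $R\ge1$, then
$\Gamma(a)/\Gamma(a')$ lies between $(2R)^{a-a'}$ and $(a/a')(2R)^{a-a'}$. If
$R<1$, the ratio is one and $g>n^{1/4}$. In both cases \eqref{arange} gives,
uniformly in $g$,
\begin{equation}
\frac{\Delta^{UT}}{\Delta^{PTT}}\asymp n^{(a^{UT}-a^{PTT})/2},\qquad
\frac{\Delta^{PTT}}{\Delta^{RT}}\asymp n^{(a^{PTT}-a^{RT})/2}.
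\end{equation}
Here $a^{UT}-a^{PTT}$ equals $1/\{g(g-1)\}$ if $k=2$, and is of order $1/g$ if
$k\ge3$. Also $a^{PTT}-a^{RT}=(g-1)/\{(k-1)g(kg-1)\}$. For the classes of
Section 2 we obtain the following.

\begin{description}
\item[{\em Result} (i).] For fixed $g$, the PTT improves on the UT by at least a
power of $n$. For $k=2$ and $g=1$, the UT radius is infinite and the PTT radius is
of order $\sigma n$.
\item[{\em Result} (ii).] For fixed $g$, $\Delta^{PTT}\asymp\Delta^{RT}$ if and
only if $g=1$.
\item[{\em Result} (iii).] Along a sequence $g=g_n$, the ratio
$\Delta^{UT}/\Delta^{PTT}$ tends to infinity if and only if $g=o(\log n)$ when
$k\ge3$, and if and only if $g=o(\sqrt{\log n})$ when $k=2$. For $g\ge\log n$, all
three radii have the same order.
\end{description}

A test that is invariant under changes of slope has the same power at every slope.
The lower bound for the UT therefore applies to it even at $\beta=0$, which is
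where the PTT makes its gain.

\subsection{Illustrative example}

Table 1 gives the exponents in \eqref{fixed}. The rows with $k=2$ cover the three
designs of Yunus and Khan (2007), namely $(0,1)$, $(-1,0)$ and $(-1,1)$. For the
last of these, with identically distributed errors, their UT, RT and PTT have the
same asymptotic power. Here the three radii have different orders for every fixed
$g\ge2$.

\begin{table}[ht]
\caption{Exponent of $n$ in the smallest detectable value of $\theta/\sigma$.}
\begin{center}
\begin{tabular}{|cc|ccc|}\hline
$k$ & $g$ & RT & PTT & UT\\ \hline
2 & 1 & $1$ & $1$ & $\infty$\\
2 & 2 & $2/3$ & $3/4$ & $1$\\
2 & 3 & $3/5$ & $2/3$ & $3/4$\\ \hline
3 & 1 & $3/4$ & $3/4$ & $3/2$\\
3 & 2 & $3/5$ & $5/8$ & $5/6$\\
3 & 3 & $9/16$ & $7/12$ & $7/10$\\ \hline
\end{tabular}
\end{center}
\end{table}

With two levels, $a^{PTT}(g)=a^{UT}(g+1)$ and $a^{RT}(g)=a^{UT}(2g)$. In terms of
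the exponent, a correct suspicion about the slope is worth one additional precise
observation per level, while certainty is worth doubling their number.

For the design $(0,1)$, the mean at the second level is free in the UT problem,
which therefore reduces to testing the centre of a single sample.
Theorem~\ref{main} thus also gives the one-sample testing rate with no unspecified
logarithmic factor. It is $\sigma(\sqrt n/g^2)\log(2\sqrt n/g^2)$ for
$\log n\le g\le n^{1/4}$, and $\sigma(n/g^4)^{1/6}$ for larger $g$.

\subsection{The M-test and the role of unimodality}

The restricted M-test rejects for large values of
$\sum\psi(X_{li})/\{\sum\psi^2(X_{li})\}^{1/2}$. Let $\psi$ be a fixed bounded,
odd, nondecreasing and nonzero score, such as Huber's, and let $g=o(\sqrt n)$. For
any $\theta$, let the remaining $n-g$ errors at each level be normal with variance
tending to infinity. Their scores converge in law to independent symmetric signs
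times $\psi(\infty)$. The precise observations contribute only $o(\sqrt n)$ to
either sum. The worst-case power is thus at most the nominal size plus $o(1)$,
however large the intercept. So this M-test has no finite radius, even though it
is given the slope.

Unimodality cannot simply be deleted from the definition of $\mathcal F$. Fix
$\theta>0$, and let $Y$ and $Z$ be independent normal variables, with $Z$ standard
and $Y$ of standard deviation $BN$. Let all observations be independent copies of
\[
\theta(1+2[Y])+Z,
\]
where $[Y]$ is the integer nearest to $Y$. This variable is symmetric about
$\theta$ if $EY=0$, and about zero if $EY=-1/2$. By Pinsker's inequality, the two
samples are at distance at most $\delta/8$. In the first case, condition on which
observations have $[Y]=0$. All errors remain symmetric, and those with $[Y]=0$ are
standard normal. Since $P([Y]=0)\ge1/(3BN)$, each level has at least $N/(6B)$ of
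these with probability tending to one. Under symmetry alone, all three radii are
therefore infinite for $g\le\sqrt n/(6B)$ and large $n$.

\section{Concluding Remarks}

With normal errors of known variances, a pre-test can buy power only by giving up
size. With unknown and unequal symmetric unimodal errors, the difficulty is to tell
a few precise observations from chance alignments of imprecise ones. A suspected
slope reduces the number of lines that must be searched. A wrong suspicion does no
harm to the size, because each null line is refuted on its own evidence.

The same picture explains why the PTT falls short of the RT. A null line with
nonzero slope may cross the true horizontal line at a design point. The $g$ precise
observations there can supply an anchor but no evidence against that line, so
$g-1$ of them are lost. The bound \eqref{VPTT} shows that no procedure avoids this
loss.

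The results concern a fixed replicated design, and the constants have not been
tuned for practical use. The preliminary stage of the PTT also differs from a
conventional significance test, since it seeks positive evidence for the suspected
slope. Sharp constants, and designs without replication, are left open.

\bigskip
\noindent{\bf References}
\begin{list}{}{\leftmargin15pt\itemindent-15pt\itemsep1pt}

\item Chierichetti, F., Dasgupta, A., Kumar, R. and Lattanzi, S. (2014). Learning
entangled single-sample Gaussians. {\em Proc. 25th ACM--SIAM Symposium on Discrete
Algorithms.}

\item Compton, S. and Valiant, G. (2024). Near-optimal mean estimation with
unknown, heteroskedastic variances. {\em Proc. 56th ACM Symposium on Theory of
Computing.}

\item Cox, G.F. (2024). A simple and adaptive confidence interval when nuisance
parameters satisfy an inequality. arXiv:2409.09962.

\item Devroye, L., Lattanzi, S., Lugosi, G. and Zhivotovskiy, N. (2023). On mean
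estimation for heteroscedastic random variables. {\em Ann. Inst. H. Poincar\'e
Probab. Statist.} {\bf 59}, 1--20.

\item D\"umbgen, L. and Walther, G. (2008). Multiscale inference about a density.
{\em Ann. Statist.} {\bf 36}, 1758--1785.

\item Elliott, G., M\"uller, U.K. and Watson, M.W. (2015). Nearly optimal tests
when a nuisance parameter is present under the null hypothesis.
{\em Econometrica} {\bf 83}, 771--811.

\item Ingster, Yu.I. and Suslina, I.A. (2003). {\em Nonparametric Goodness-of-Fit
Testing Under Gaussian Models.} Springer, New York.

\item Kopp-Schneider, A., Calderazzo, S. and Wiesenfarth, M. (2020). Power gains by
using external information in clinical trials are typically not possible when
requiring strict type I error control. {\em Biometrical J.} {\bf 62}, 361--374.

\item Leeb, H. and P\"otscher, B.M. (2012). Testing in the presence of nuisance
parameters: some comments on tests post-model-selection and random critical values.
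arXiv:1209.4543.

\item Liang, Y. and Yuan, H. (2020). Learning entangled single-sample Gaussians in
the subset-of-signals model. {\em Proc. 33rd Conference on Learning Theory.}

\item Lin, Z., Bickel, P.J. and Ding, P. (2026). Introducing the b-value: combining
unbiased and biased estimators from a sensitivity analysis perspective.
arXiv:2602.16310.

\item Ling, W., Li, S., Guan, J. and Ignatiadis, N. (2026). Empirical Bayes
rebiasing. arXiv:2605.08069.

\item Pensia, A., Jog, V. and Loh, P.-L. (2022). Estimating location parameters in
sample-heterogeneous distributions. {\em Information and Inference} {\bf 11},
959--1036.

\item Saleh, A.K.Md.E. (2006). {\em Theory of Preliminary Test and Stein-Type
Estimation with Applications.} Wiley, New Jersey.

\item Saleh, A.K.Md.E. and Sen, P.K. (1982). Non-parametric tests for location
after a preliminary test on regression. {\em Commun. Statist. Theory Methods}
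{\bf 11}, 639--651.

\item Sen, P.K. (1982). On M-tests in linear models. {\em Biometrika} {\bf 69},
245--248.

\item Yunus, R.M. and Khan, S. (2007). Increasing power of the test through
pre-test -- a robust method. arXiv:0710.1919.

\end{list}

\end{document}
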